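\documentclass{article}
\usepackage[a4paper, total={5.5in, 9.5in}]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Counting the Binary Variables Needed to Formulate the Euclidean Distance to a Convex Cone of Integer Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many binary variables a single mixed-integer model needs in order to give the distance from every target to the cone generated by at most $m$ points of $\{0,\dots,M\}^n$. The standard model selects $n$ generators and uses $n\lceil\log m\rceil$ binary variables. We allow any model that becomes a linear or semidefinite system of size at most $s$ once its binary variables are fixed, however the system depends on them. For large $n$, $m\le(M+1)^n$, and $n^2\le s\le m^c$, where $c>0$ is a constant, we prove that the worst-case number of binary variables is
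$$\Theta\Big(n\log\min\Big\{m,\ M+\frac{n}{\log s}\Big\}\Big).$$
For general sets of 0/1 points this is $\Theta(n\log(n/\log s))$. For $2^n$ points with $n$-bit coordinates it is $\Theta(n^2)$, so the standard model is optimal up to a constant factor. If linear optimization over a set of 0/1 points takes polynomial time, then $\mathcal{O}(n\log n)$ binary variables suffice in an ordinary mixed-integer linear program of polynomial size. We also prove weaker lower bounds for general integer variables.

\textbf{Subject classifications:} Mixed-Integer Formulations; Convex Cones; Extended Formulations; Semidefinite Programming.
\end{abstract}

\section{Introduction}

Given a large set $\Y$ of $m$ points in $\R^n_+$, we consider the problem of finding the Euclidean distance from a target to the cone generated by $\Y$. \citet{FDA} met this problem in automobile manufacturing. There, $\Y$ is the set of producible configurations, described by binary linear programming (BLP) constraints, and the target is a demand forecast. They first write the problem as one mixed-integer program that selects $n$ members of $\Y$. This program has $n^2$ discrete variables, so they set it aside in favor of a Frank-Wolfe method whose subproblems have $n$ binary variables each. This raises the question of whether a better single model exists.

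The known lower bounds do not answer it. \citet{CWZ} show that cuts and matchings on $r$ nodes need $\Omega(r/\log r)$ integer variables in subexponential linear formulations, and \citet{SSW} treat stable sets and knapsacks. In their setting the convex hull is taken for free, so a BLP never needs more than its own $n$ variables. Here the model must contain the points of the hull. The midpoint argument of \citet{LVZ} applies to such models, but it says nothing about a convex set. For models without discrete variables, \citet{LRS}, \citet{KL}, and \citet{OAI} prove strong lower bounds on semidefinite size. Such bounds extend to binary variables by taking the hull of a disjunction, but this cannot give more than $\log m$ variables.

In this paper, we determine the worst-case number of binary variables up to a constant factor. Let the points lie in $\{0,\dots,M\}^n$, and let each assignment of the binary variables leave a linear or semidefinite system of size at most $s$, which may depend on the assignment in any way. For large $n$ and $n^2\le s\le m^c$, the answer is $\Theta(n\log\min\{m,M+n/\log s\})$ (Theorem~\ref{main}). In particular, for each fixed $0<\gamma<1$, some BLPs with $\mathcal{O}(n)$ constraints need $\Omega(n\log n)$ binary variables even at size $2^{n^{1-\gamma}}$. For $2^n$ points with $n$-bit coordinates, $\Omega(n^2)$ binary variables can be necessary even at size $2^{cn}$.

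The general upper bound does not charge for describing how the system depends on the binary variables. When linear optimization over $\Y$ takes polynomial time, we obtain an ordinary mixed-integer linear program (MILP) of polynomial size with $n\lceil\log(nM+1)\rceil$ binary variables (Theorem~\ref{milp}). As an example, we show that the correlation cone needs $(\frac1{32}-o(1))n\log n$ binary variables in exact linear or second-order cone models of size at most $2^{n^{1/8}}$ (Theorem~\ref{corr}).

\section{Problem Description}

Let $\Y\subseteq\{0,\dots,M\}^n$ and $\K:=\cone(\Y)$. Logarithms are in base 2. By homogeneity, we only consider \emph{targets} $\hat z\in\R^n_+$ with $\|\hat z\|_2\le1$. The program of \citet{FDA} is
$$\mathscr{P}:\quad\min\Big\{\|z-\hat z\|_2^2\ :\ z=\sum_{i=1}^n\lambda_iy^i,\ \lambda_i\ge0,\ y^i\in\Y\Big\}.$$
Choosing the $y^i$ takes $n\lceil\log|\Y|\rceil$ binary variables. Once they are fixed, the constraints are linear. The target appears only in the objective. We keep this last feature and allow much more general constraints.

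A \emph{conic system} consists of linear equations and one block-diagonal linear matrix inequality, in $z$ and any number of auxiliary real variables. Its \emph{size} is the order of the matrix, and it \emph{describes} the set of $z$ for which it has a solution. Linear inequalities are blocks of order one. Second-order cone constraints can be written with blocks of order two. We consider two kinds of formulations of size $s$ with $k$ discrete variables.

\begin{itemize}
\item A \emph{binary formulation} assigns an arbitrary conic system of size at most $s$ to each element of $\{0,1\}^k$. Its feasible set $S$ is the union of the $2^k$ sets that they describe.
\item An \emph{integer formulation} is one conic system of size at most $s$ in which $k\ge1$ auxiliary variables must be integers. These variables need not be bounded. Its feasible set $S$ consists of the $z$ that have such a solution.
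\end{itemize}

A formulation is \emph{exact} for $\Y$ if $\{z\in\K:\|z\|_2\le1\}\subseteq S\subseteq\K$. It has \emph{error at most} $\varepsilon$ if $S\subseteq\R^n_+$ and $|\dist(\hat z,S)-\dist(\hat z,\K)|\le\varepsilon$ for every target. An exact formulation has error zero, because projection onto $\K$ does not increase the norm. Problem $\mathscr{P}$ is an exact binary formulation of size $n$. Affine images and preimages of $S$ have formulations with the same $s$ and $k$.

We use the following standard factorization lemma \citep{GPT}. Here $\langle A,B\rangle=\tr(AB)$.

\begin{lemma}\label{fact}
Let a nonempty set $L$ be described by a conic system of size $s$. There are positive semidefinite matrices $A(z)$, for $z\in L$, and $B(g)$, for all affine functions $g$ that are nonnegative on $L$, such that $g(z)=\langle A(z),B(g)\rangle$. They have order at most $s+1$ and a common block structure, with blocks no larger than those of the system.
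\end{lemma}
\noindent\textsc{Proof.} Restrict the system to the affine hull of its solutions. From each block, remove its kernel at a relative interior solution, since this kernel is shared by all solutions. The resulting inequality $\mathcal{A}\succeq0$ is strictly feasible. Conic duality gives $g=\langle\mathcal{A},B\rangle+\gamma$ with $B\succeq0$ and $\gamma\ge0$. Choose one solution for each $z\in L$, and add a block of order one for $\gamma$. $\Box$

\section{Solution Methodology}

\begin{theorem}\label{main}
There are absolute constants $c\in(0,1)$ and $C$ with the following property. Let $n\ge C$, $m$, $M$, and $s$ be positive integers with $n^2\le s\le m^c$ and $m\le(M+1)^n$. Define
$$U:=\min\{m,\ M+n/\log s\}.$$

(a) Every $\Y\subseteq\{0,\dots,M\}^n$ with $|\Y|\le m$ has an exact binary formulation of size $s$, made of linear systems, with $k\le Cn\log U$.

(b) For an explicit set $\Y\subseteq\{0,\dots,M\}^n$ with $|\Y|\le m$, every binary formulation of size $s$ and error at most $(sU)^{-C}$ has $k\ge cn\log U$. Every integer formulation with this size and error has $k\ge cn\log U/\log(s\log U)$.

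(c) If $M=1$, $m=2^n$, and $\log s\le n/\log^3n$, then the set in (b) can be chosen as the feasible set of a BLP with $n$ variables, $\mathcal{O}(n)$ constraints, and integer coefficients of $\mathcal{O}(\log s)$ bits.
\end{theorem}

We prove (a) first. For (b), we construct a cone with many independent blocks, each of which repeats the same geometry at many scales. One conic system can cover only a small part of each scale of each block, and these losses multiply. We then obtain this cone as a linear image of a cone whose generators have small entries.

\subsection{Upper Bounds}

The next lemma is a face-by-face version of the volume bound on triangulations of 0/1 polytopes \citep[see][]{Zie}.

\begin{lemma}\label{family}
There is a family $\mathcal{F}$ of linearly independent subsets of $\Y$, closed under taking subsets, such that the cones $\cone(\sigma)$, $\sigma\in\mathcal{F}$, cover $\K$ and the map $\sigma\mapsto\sum_{y\in\sigma}y$ is injective on $\mathcal{F}$. Hence, at most $(jM+1)^n$ members of $\mathcal{F}$ have $j$ or fewer elements.
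\end{lemma}
\noindent\textsc{Proof.} List the nonzero points of $\Y$ in decreasing lexicographic order. For $z\in\K$, the vectors $\lambda\ge0$ with $\sum_y\lambda_yy=z$ form a compact set. Let $\lambda(z)$ be its lexicographically largest element, and let $\mathcal{F}$ be the family of supports of the vectors $\lambda(z)$.

A vector $\lambda\ge0$ with support $\sigma$ equals $\lambda(\sum_y\lambda_yy)$ if and only if there is no lexicographically positive $\nu$ with $\sum_y\nu_yy=0$ and $\nu_y\ge0$ for all $y\notin\sigma$. This condition depends only on $\sigma$, and it persists when $\sigma$ shrinks. It implies linear independence, since a dependence within $\sigma$, or its negative, would violate it. Finally, for $\sigma\in\mathcal{F}$, the condition shows that $\lambda(\sum_{y\in\sigma}y)$ is the indicator vector of $\sigma$. This proves injectivity. $\Box$

\medskip
We now group the members of $\mathcal{F}$ into sets of at most $s$ generators. The grouping uses the fingerprint idea of the container method \citep{KW}.

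\medskip
\noindent\textsc{Proof of Theorem \ref{main}(a).} A cone with at most $s$ generators is described by a linear system of size at most $s$. Since $|\mathcal{F}|\le(m+1)^n$, Lemma~\ref{family} gives $k=\mathcal{O}(n\log m)$. The assumptions imply $M+n/\log s\ge2$. It therefore remains to obtain $k=\mathcal{O}(n\log h)$, where $h:=\lceil M+n/\log s\rceil$.

Let $\rho:=s/n$ and $j:=h^7$. We have $\log\rho\ge\frac12\log s\ge n/(2h)$, so
\begin{equation}\label{rho}
\rho^j\ge2^{h^6n/2}\ge h^{10n}\ge2(jM+1)^n.
\end{equation}
Consider a nonempty subfamily $\mathcal{G}\subseteq\mathcal{F}$, and define $\mathcal{G}_\tau:=\{\sigma\in\mathcal{G}:\sigma\supseteq\tau\}$. When $\mathcal{G}_\tau$ is nonempty, let $\Y_\tau$ consist of the points that belong to at least $|\mathcal{G}_\tau|/\rho$ of its members. Each member has at most $n$ elements, so $|\Y_\tau|\le n\rho=s$. Also, $\tau\subseteq\Y_\tau$.

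Given $\sigma\in\mathcal{G}$, start from $\tau=\emptyset$. While $|\tau|<j$ and $\sigma\not\subseteq\Y_\tau$, add an element of $\sigma\setminus\Y_\tau$ to $\tau$. Each step divides $|\mathcal{G}_\tau|$ by at least $\rho$, and $\tau$ always belongs to $\mathcal{F}$. If $|\tau|$ reaches $j$, then $\sigma$ belongs to a family $\mathcal{G}_\tau$ with at most $\rho^{-j}|\mathcal{G}|$ members. By Lemma~\ref{family} and \eqref{rho}, this happens for at most half of the members of $\mathcal{G}$. Each of the others is contained in one of at most $(jM+1)^n$ sets $\Y_\tau$.

Start with $\mathcal{G}=\mathcal{F}$, and repeat with the members that are not yet contained in a chosen set. After at most $1+n\log(nM+1)$ rounds, none remains. The chosen sets generate at most $(1+n\log(nM+1))(jM+1)^n=h^{\mathcal{O}(n)}$ cones, whose union is $\K$. $\Box$

\begin{theorem}\label{milp}
Consider a class of nonempty sets $\Y\subseteq\{0,\dots,M\}^n$ over which linear optimization takes polynomial time. An exact MILP formulation with $n\lceil\log(nM+1)\rceil$ binary variables can be constructed in polynomial time.
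\end{theorem}
\noindent\textsc{Proof.} We first compute the vector $\lambda(z)$ of Lemma~\ref{family}. Linear optimization over $\Y$ gives a separation routine for $\K^*=\{a:a^Ty\ge0\text{ for all }y\in\Y\}$. By \citet[Sections 6.4--6.5]{GLS}, we can then optimize over rational affine sections of $\K^*$, and find relative interior points of them, in polynomial time. In particular, we can test whether $z\in\K$.

For a nonzero rational $z\in\K$, find an integer vector $a$ in the relative interior of $\{a\in\K^*:a^Tz=0\}$. The generators that can have positive weight in a decomposition of $z$ are those with $a^Ty=0$. The first of them in our order minimizes $(M+1)^na^Ty-\sum_i(M+1)^{n-i}y_i$ over $\Y$. By duality, its largest possible weight is $\lambda_y=\min\{a^Tz:a\in\K^*,\ a^Ty=1\}$. We continue with $z-\lambda_yy$. This finds $\lambda(z)$ in at most $n$ steps. The weights have polynomial length, because they solve a linear system with independent columns from $\Y$.

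Let the binary variables encode a vector $x\in\{0,\dots,nM\}^n$. A Boolean circuit of polynomial size outputs the bits of the points $y^1,\dots,y^n$ in the support of $\lambda(x)$, padded with zero vectors. If the input is out of range or $x\notin\K$, it outputs only zeros. Write each gate with a continuous variable. The constraints $v=1-u$ for negation, and $\max\{0,u+u'-1\}\le v\le\min\{u,u'\}$ for conjunction, force the correct values. The latter constraints also express the product of a bit and a variable $\lambda_i\in[0,1]$. Thus, $z=\sum_i\lambda_iy^i$ can be imposed linearly.

Every feasible $z$ lies in $\K$. Conversely, if $z\in\K$ and $\|z\|_2\le1$, then all entries of $\lambda(z)$ are at most one. Taking $x$ to be the sum of the points in its support makes $z$ feasible. $\Box$

\medskip
We remark that polynomial-size circuits for linear optimization suffice for this MILP to exist. Hence, showing that some BLPs of polynomial length need more than $n\lceil\log(n+1)\rceil$ binary variables in every exact polynomial-size MILP would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

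\subsection{Combining Losses over Blocks and Scales}

Fix a formulation of size $s$ with feasible set $S$, and let $0<\eta\le1$. A nonempty finite set $T\subseteq S$ is \emph{$\eta$-simple} if it lies in a set $L$ with two properties. First, $L$ is described by one conic system of size at most $s$, with blocks no larger than those of the formulation. Second, every affine function $g$ that is nonnegative on $S$ satisfies $g\ge-\eta\max_Tg$ on $L$.

\begin{lemma}\label{tree}
Let $\Sigma$ be a finite alphabet, and assign a point of $S$ to every word in $\Sigma^J$. Suppose that, whenever some words share their first $j<J$ letters and their points form an $\eta$-simple set, these words have at most $\alpha|\Sigma|$ different letters in position $j+1$. Then $\Gamma^k\ge\alpha^{-J}$. Here, $\Gamma=2$ for a binary formulation, and $\Gamma=C_0\eta^{-1}\log^3(2k)$ for an integer formulation, with an absolute constant $C_0\ge2$.
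\end{lemma}

The integer case adapts the slicing argument of \citet{CWZ}, so that each dimension is paid for only once over all positions. It uses the following theorem of \citet[Theorem 3]{RR}. Let $\Lambda\subseteq\R^e$ be a full-rank lattice, let $K$ be a convex body, and let $\mu$ be the least number with $\mu K+\Lambda=\R^e$. There is an orthogonal projection $\pi$ of some rank $i\ge1$ such that $\pi\Lambda$ is a lattice and
\begin{equation}\label{flat}
\mathrm{vol}_i(\pi K)\le\big(C_1\log^3(2e)/\mu\big)^i\det(\pi\Lambda),
\end{equation}
where $C_1\ge1$ is absolute.

\medskip
\noindent\textsc{Proof of Lemma \ref{tree}.} In a binary formulation, every nonempty finite subset of one of the $2^k$ described sets is $\eta$-simple. Hence, each of these sets contains the points of at most $(\alpha|\Sigma|)^J$ words, and the result follows.

For an integer formulation, choose for each word a \emph{witness} in $\Z^k$, namely the integer part of a solution for its point. We claim that a set of words with $j$ common initial letters, whose witnesses have an affine hull $E$ of dimension $e$, has at most $(\alpha|\Sigma|)^{J-j}\Gamma^e$ elements. The lemma is the case $j=0$. We use induction on $J-j+e$. The case $j=J$ is immediate, so let $j<J$.

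Translate the integer variables so that one witness is zero. Let $\Lambda:=E\cap\Z^k$, let $K$ be the convex hull of the witnesses, and define $\mu$ within $E$ as above, with $\mu=0$ if $e=0$. Let $T$ be the set of points of the words, and put $\theta:=\eta/(1+\eta)$.

Suppose first that $\mu\le\theta$. Replace the integrality constraint by membership in $E$, and let $L\supseteq T$ be the set described. Take $z\in L$, with a corresponding vector $v\in E$. Since $\theta K+\Lambda=E$, there is $v'\in K$ with $(1-\theta)v+\theta v'\in\Lambda$. A convex combination of the chosen solutions pairs $v'$ with some $z'\in\conv(T)$. Therefore, $(1-\theta)z+\theta z'\in S$. If $g\ge0$ on $S$, then $g(z)\ge-\eta g(z')\ge-\eta\max_Tg$. Thus, $T$ is $\eta$-simple. Splitting the words by their next letter gives at most $\alpha|\Sigma|$ groups, and induction applies to each.

Suppose next that $\mu>\theta$, and take $\pi$ from \eqref{flat}. The set $\mu\pi K$ contains a fundamental domain of $\pi\Lambda$. Its translates by the lattice points of $\pi K$ are disjoint and lie in $(1+\mu)\pi K$. Hence, the number of these lattice points is at most
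$$\big(C_1(1+1/\theta)\log^3(2k)\big)^i\le\Gamma^i,$$
with $C_0=3C_1$. Split the words by the projection of their witness. The witnesses of each group have affine dimension at most $e-i$, and induction again proves the claim. $\Box$

\subsection{A Cone That Is Hard at Every Scale}

Let $N:=620$ and $q:=2N+2$. Let $\phi(w)\in\R^D$ list the monomials of degree at most six in $w\in\R^q$. Note that $q$ and $D$ are absolute constants. Let $\mathcal{P}$ be the set of polynomials of degree at most six that are nonnegative on $\R^q$ and whose coefficients have $\ell_1$-norm at most one. On $[0,1]^q$, these polynomials take values in $[0,1]$ and are 6-Lipschitz in the maximum norm.

An \emph{$(r,\varepsilon)$-factorization on} $\mathcal{W}\subseteq[0,1]^q$ consists of positive semidefinite matrices $A(w)$ and $B(P)$, of a common order at most $r$, such that
$$|\langle A(w),B(P)\rangle-P(w)|\le\varepsilon\qquad\text{for all }w\in\mathcal{W},\ P\in\mathcal{P}.$$

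We need the following tool for a single scale. Its proof makes quantitative an argument of \citet{Sch}, as presented by \citet{FawSep}: a smooth factorization forces a sum of squares. We obtain the smoothness by averaging over directions, as in the averaging lemma of \citet{GLPS}. The use of point-hyperplane incidences was suggested by \citet{HHL}, and the normalization follows the idea of \citet{BDP}.

\begin{lemma}\label{single}
For every sufficiently large integer $R$, there is no $(R,R^{-301})$-factorization on $[0,1]^q$.
\end{lemma}
\noindent\textsc{Proof.} Suppose that there is one. Put $\varepsilon:=R^{-301}$ and $\delta:=R^{-50}$. All implied constants below are absolute. The Motzkin polynomial
$$f(\xi):=\xi_1^4\xi_2^2+\xi_1^2\xi_2^4-3\xi_1^2\xi_2^2+1$$
is nonnegative and is not a sum of squares. Moreover, the sums of squares of polynomials of degree at most three form a closed cone \citep{BPT}. We obtain a contradiction by finding a member of this cone within $\mathcal{O}(1/R)$ of $f$ on $[-1,1]^2$.

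\emph{Step 1: normalization.} Round each $P$ to a nearest point of a finite $\varepsilon$-net of $\mathcal{P}$, breaking ties in a fixed order. The error becomes at most $2\varepsilon$, and $B$ becomes a Borel function with finitely many values. Restrict all matrices to the sum of the ranges of these values, and let $r\le R$ be the new order. Let $\bar B\succ0$ maximize the determinant over the convex hull of the values. After replacing $B$ by $\bar B^{-1/2}B\bar B^{-1/2}$ and $A$ by $\bar B^{1/2}A\bar B^{1/2}$, we have $\bar B=I$. The optimality condition for $\ln\det$ gives $\tr B(P)\le r$. Also, $\tr A(w)=\langle A(w),\bar B\rangle\le2$.

\emph{Step 2: smoothing.} Write $w=(u,v)$, where $u=(u_1,u_2)\in[0,1]^N\times[0,1]^N$ and $v\in[0,1]^2$. For $a\in[0,1/N]^N$, define $a\circ u:=(a^Tu_1,a^Tu_2)$. Let $f_\delta(x):=\delta^6f(x/\delta)$. For $h\in[-1,1]^2$, the polynomial $f_\delta(v-a\circ u-h)$ in $w$ belongs to $\mathcal{P}$ after division by an absolute constant. Thus, we have matrices $B_a(h)\succeq0$, of trace $\mathcal{O}(R)$, with
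$$\langle A(u,v),B_a(h)\rangle=f_\delta(v-a\circ u-h)+\mathcal{O}(\varepsilon).$$
Extend $B_a$ by zero to $[-\pi,\pi)^2$, and then periodically. Define $G_u(x):=\E_aB_a(x-a\circ u)$, with $a$ uniform. Then $G_u\succeq0$, and
\begin{equation}\label{kernel}
\langle A(u,v),G_u(x)\rangle=f_\delta(v-x)+\mathcal{O}(\varepsilon)\qquad\text{for all }v,x\in[0,1]^2.
\end{equation}

The Fourier coefficient of $G_u$ at $\theta\in\Z^2$ is
$$\widehat G_u(\theta)=\E_a\big[\widehat B_a(\theta)\,e^{-\mathrm{i}a^T(\theta_1u_1+\theta_2u_2)}\big].$$
Up to a constant, this is the Fourier transform of $a\mapsto\widehat B_a(\theta)$ on $\R^N$, evaluated at $\theta_1u_1+\theta_2u_2$. For $\theta\ne0$, integrate first over the vector $u_l$ for which $|\theta_l|$ is larger. A change of variables and Plancherel's theorem give
$$\|\theta\|_\infty^N\int_{[0,1]^{2N}}\|\widehat G_u(\theta)\|_F^2\,du=\mathcal{O}\big(\E_a\|\widehat B_a(\theta)\|_F^2\big).$$
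By Parseval's identity, the right-hand sides sum to $\mathcal{O}(R^2)$. Hence, we can fix one $u$ such that $\|\widehat G_u(\theta)\|_F=\mathcal{O}(R\|\theta\|_\infty^{-310})$ for all $\theta\ne0$.

It follows that $G_u$ agrees almost everywhere with a function whose derivatives of order at most 305 are continuous and $\mathcal{O}(R)$. By continuity, this function is positive semidefinite and satisfies \eqref{kernel}. On $\Omega_0:=[0,1/R]^2$, it differs from its Taylor polynomial of degree 304 at the origin by $\mathcal{O}(R^{-304})$. Let $H$ be this Taylor polynomial plus $2\varepsilon I$. For $v,x\in\Omega_0$, we have
\begin{equation}\label{H}
\varepsilon I\preceq H(x)\preceq R^2I,\qquad\langle A(u,v),H(x)\rangle=f_\delta(v-x)+\mathcal{O}(\varepsilon).
\end{equation}

\emph{Step 3: a square on which the minors are almost constant.} Let $\Delta_1,\dots,\Delta_r$ be the leading principal minors of $H$, and let $\Delta_0:=1$. They are polynomials of degree $\mathcal{O}(R)$, and $|\ln\Delta_j|=\mathcal{O}(R\log R)$ on $\Omega_0$. Take a geometric progression with ratio $1+1/R$ and $\mathcal{O}(R^2\log R)$ terms that starts below and ends above all their values. Choose it so that no $\Delta_j$ is identically equal to a term. The product $F$ of the polynomials $\Delta_j-\gamma$, over all $j\ge1$ and all terms $\gamma$, is nonzero and has degree $\mathcal{O}(R^4\log R)$.

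Markov's inequality says that, on a square of side $\ell$, each first partial derivative of a polynomial of degree $d$ is bounded by $2d^2/\ell$ times the maximum modulus of the polynomial. For $F$ on $\Omega_0$, this factor is $\mathcal{O}(R^9\log^2R)$. Therefore, $F$ has no zero on a square $\Omega\subseteq\Omega_0$ of side $R^{-10}$ that contains a maximizer of $|F|$. On $\Omega$, each $\Delta_j$ with $j\ge1$ stays between two consecutive terms. With $v$ the center of $\Omega$, we obtain $\Delta_j(x)=(1+\mathcal{O}(1/R))\Delta_j(v)$ for all $x\in\Omega$.

\emph{Step 4: the sum of squares.} The $LDL^T$ decomposition reads $H=\sum_{j=1}^rc_jc_j^T/(\Delta_{j-1}\Delta_j)$. Here, the $i$th entry of $c_j$ is the minor of $H$ with rows $1,\dots,j-1,i$ and columns $1,\dots,j$. Let $V(x)$ be the concatenation of the vectors
$$A(u,v)^{1/2}c_j(x)\big/\sqrt{\Delta_{j-1}(v)\Delta_j(v)},\qquad j=1,\dots,r.$$
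Then $V$ is a polynomial map of degree $\mathcal{O}(R)$. By \eqref{H} and Step 3,
$$\|V(x)\|_2^2=(1+\mathcal{O}(1/R))\big(f_\delta(v-x)+\mathcal{O}(\varepsilon)\big)\qquad\text{for all }x\in\Omega.$$
In particular, $\|V\|_2=\mathcal{O}(1)$ on $\Omega$. Apply Markov's inequality four times to the inner product of $V$ with any unit vector. This shows that the fourth derivatives of $V$ have norm $\mathcal{O}(R^{48})$ on $\Omega$.

Let $V_3$ be the cubic Taylor polynomial of $V$ at $v$. For $\xi\in[-1,1]^2$ and $x=v-\delta\xi$, we have $\|V(x)-V_3(x)\|_2=\mathcal{O}(R^{48}\delta^4)=\mathcal{O}(\delta^3/R^2)$. Since $\varepsilon=\delta^6/R$, we also have $\|V(x)\|_2^2=\delta^6(f(\xi)+\mathcal{O}(1/R))$. Hence,
$$\|\delta^{-3}V_3(v-\delta\xi)\|_2^2=f(\xi)+\mathcal{O}(1/R),$$
which is the desired contradiction. $\Box$

\medskip
Define $Q:=R^{302}$, and divide $[0,1)^q$ into $Q^q$ half-open cells of side $1/Q$.

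\begin{lemma}\label{density}
Let $R$ be a sufficiently large integer. A set $\mathcal{W}\subseteq[0,1)^q$ with an $(R^{1/4},1/Q)$-factorization meets at most $R^{-1/2}Q^q$ cells.
\end{lemma}
\noindent\textsc{Proof.} Suppose that it meets more. For $\tau$ uniform in $Q^{-1}\{-Q,\dots,Q-1\}^q$, the set $\mathcal{W}+\tau$ meets any given cell with probability at least $2^{-q}R^{-1/2}$. By the union bound, some $\mathcal{O}(R^{1/2}\log R)$ translates $\mathcal{W}+\tau_i$ together meet every cell.

For $P\in\mathcal{P}$, the polynomial $P_i:=P(\cdot+\tau_i)/64$ belongs to $\mathcal{P}$. Define $B'(P):=\bigoplus_i64B(P_i)$. For $w\in[0,1]^q$, choose $i$ and $w'\in\mathcal{W}$ such that $w'+\tau_i$ and $w$ lie in the closure of one cell. Let $A'(w)$ have $A(w')$ in block $i$ and zeros elsewhere. This is a factorization on $[0,1]^q$ of order $\mathcal{O}(R^{3/4}\log R)$ and error at most $70/Q$, which contradicts Lemma~\ref{single}. $\Box$

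\medskip
From now on, let $s$ be large, let $R$ be the least power of two with $R\ge s^5$, and let $\beta:=\log Q$. Thus, $\log s\le\beta\le1812\log s$. For positive integers $t$ and $b$, define
$$\mathbb{M}_{t,b}:=\{e_i\otimes\phi(w)\ :\ 1\le i\le t,\ w\in\{0,\dots,2^b-1\}^q\}\subseteq\Z_+^{tD},$$
where $e_i\otimes\phi(w)$ has $\phi(w)$ in its $i$th block and zeros elsewhere. All entries are less than $2^{6b}$.

\begin{lemma}\label{hard}
Let $b\ge\beta$. Consider a formulation of size less than $2s$ with feasible set $S\subseteq\R^{tD}$. Suppose that every point of $S$ is within distance $2^{-8b}$ of $\cone(\mathbb{M}_{t,b})$. Suppose also that every vector $(\phi(w_1),\dots,\phi(w_t))$, with $w_i\in\{0,\dots,2^b-1\}^q$, is within distance $2^{-8b}$ of a point of $S$. Then $k\log\Gamma\ge tb/1208$, where $\Gamma$ is as in Lemma~\ref{tree} with $\eta=1/(4Q)$.
\end{lemma}
\noindent\textsc{Proof.} Let $\Sigma:=\{0,\dots,Q-1\}^q$, $J_0:=\lfloor b/\beta\rfloor$, and $J:=tJ_0$. Read a word in $\Sigma^J$ as the $J_0$ digits of $w_1$ in base $Q$, most significant first, followed by those of $w_2$, and so on. Assign to the word a point of $S$ within $2^{-8b}$ of $(\phi(w_1),\dots,\phi(w_t))$.

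Consider words with a common prefix whose points form an $\eta$-simple set $T$, with a corresponding set $L$. Suppose that the next letter is digit $j+1$ of $w_i$. Let $w^0$ be the contribution of the first $j$ digits to $w_i$. For each of the words, the vector $\tilde w:=(w_i-w^0)/Q^{J_0-j}$ lies in $[0,1)^q$, and its cell is given by the next letter. Let $\mathcal{W}$ be the set of these vectors.

For $P\in\mathcal{P}$, the polynomial $w\mapsto P((w-w^0)/Q^{J_0-j})$ is nonnegative, and its coefficients have $\ell_1$-norm at most $2^{6b}$. Applied to block $i$, these coefficients define a linear function that is nonnegative on $\cone(\mathbb{M}_{t,b})$. Let $g$ be this function plus $\eta$. Since $2^{6b}2^{-8b}\le\eta$, we have $g\ge0$ on $S$. At the point of each of our words,
$$P(\tilde w)\le g\le P(\tilde w)+2\eta\le2.$$
Hence, $g+2\eta\ge0$ on $L$. Apply Lemma~\ref{fact} to these functions, choosing one word for each element of $\mathcal{W}$. We obtain a factorization on $\mathcal{W}$ of order at most $2s\le R^{1/4}$ and error at most $4\eta=1/Q$.

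By Lemma~\ref{density}, the assumption of Lemma~\ref{tree} holds with $\alpha=R^{-1/2}=2^{-\beta/604}$. Therefore, $k\log\Gamma\ge tJ_0\beta/604\ge tb/1208$. $\Box$

\subsection{Encoding the Cone with Small Entries}

Writing the entries of $\mathbb{M}_{t,b}$ in binary would take $\Theta(tb)$ coordinates. For 0/1 points, Lemma~\ref{hard} would then give only a linear bound. However, each generator uses just one block, and this allows a shorter encoding. The device is the one behind codes with disjoint repair groups \citep{FVY}. For a prime $p$, define
$$d(p):=\lceil6b/\log(pM+1)\rceil,\qquad n(p):=2Dp^2d(p).$$

\begin{lemma}\label{encode}
Let $t=p^2$. There is a $tD\times n(p)$ integer matrix $\Pi$, with entries at most $2^{6b}$ in absolute value, such that $\mathbb{M}_{t,b}\subseteq\Pi\{0,\dots,M\}^{n(p)}$.
\end{lemma}
\noindent\textsc{Proof.} Identify the blocks with the points of the plane $\mathbb{F}_p^2$. Introduce a variable $\alpha_\ell$ for each of its $p^2$ nonvertical lines, and a variable $\gamma_x$ for each point. Consider the linear map to $\R^t$ whose entry at $x$ is $\sum_{\ell\ni x}\alpha_\ell-\gamma_x$.

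Fix a point $i$ and an integer $0\le\lambda\le pM$. Distribute $\lambda$ over the $p$ nonvertical lines through $i$, with integer weights $\alpha_\ell\le M$, and give the other lines weight zero. Let $\gamma_i:=0$, and let $\gamma_x:=\sum_{\ell\ni x}\alpha_\ell$ for $x\ne i$. At most one line contains both $i$ and $x$, so $\gamma_x\le M$. The image of $(\alpha,\gamma)$ is $\lambda e_i$.

Each entry of $\phi(w)$ has at most $d(p)$ digits in base $pM+1$. Use one copy of this map for each entry and each digit, multiplied by the place value of the digit. The place values are at most $(pM+1)^{d(p)-1}<2^{6b}$. $\Box$

\medskip
\noindent\textsc{Proof of Theorem \ref{main}(b).} Define $b:=\max\{\beta,\lfloor\log U/(2q)\rfloor\}$. Then $b=\Theta(\log(sU))$, and $2^{qb}\le\sqrt m$ if $c$ is small. Moreover, $\beta\le1812cn\log(M+1)$ and $\log U\le\log(M+1)+\log n$. Hence, $n(2)\le n/2$ if $c$ is small and $n$ is large. Let $p$ be the largest prime with $n(p)\le n/2$, and let $t:=p^2$.

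Let $\Y$ contain one preimage from Lemma~\ref{encode} for each point of $\mathbb{M}_{t,b}$, padded with zeros to length $n$. Extend $\Pi$ by zero columns. Then $\Pi\Y=\mathbb{M}_{t,b}$, the entries of $\Y$ are at most $\min\{M,2^{6b}\}$, and $|\Y|=t2^{qb}\le n\sqrt m\le m$.

We first show that
\begin{equation}\label{tb}
tb=\Omega(n\log U).
\end{equation}
There is a prime $p'\in(p,2p]$, and $n/2<n(p')\le4n(p)$. Thus, $t\,d(p)=\Omega(n)$. If $d(p)=1$, then \eqref{tb} follows from $b=\Omega(\log U)$. Otherwise, $d(p)\le12b/\log(pM+1)$, and so $tb=\Omega(n\log(pM+1))$. It remains to check that $\log U=\mathcal{O}(\log(pM+1))$. This is clear if $M\ge n/\log s$, since then $U\le2M$. If $M<n/\log s$, then $U\le2n/\log s\le s$, so $b=\beta$. In this case, $p^2=\Omega(n/b)=\Omega(U)$, as required.

Now take a formulation for $\Y$ of size $s$, with feasible set $S$ and error at most $\varepsilon:=2^{-21b}$. Note that $(sU)^{-C}\le\varepsilon$ for large $C$. Define
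$$\mathbb{B}:=[0,n^{-1/2}]^n,\qquad\kappa:=\big(2\sqrt n\,t\,2^{6b}\big)^{-1},\qquad S':=\kappa^{-1}\Pi(S\cap\mathbb{B}).$$
The set $S'$ has a formulation of the same kind, with the same $k$ and size at most $s+2n<2s$.

Every point of $S\cap\mathbb{B}$ is a target at distance zero from $S$, so it is within $\varepsilon$ of $\K$. Conversely, let $y^i\in\Y$ be a preimage of $e_i\otimes\phi(w_i)$, for $i=1,\dots,t$. The target $\kappa\sum_iy^i$ lies in $\K\cap\frac12\mathbb{B}$. It is therefore within $2\varepsilon$ of a point of $S$, and this point lies in $\mathbb{B}$. The operator norm of $\Pi$ is at most $n2^{6b}$, so after applying $\kappa^{-1}\Pi$ both distances are at most
$$2\varepsilon\kappa^{-1}n2^{6b}\le4n^{5/2}2^{-9b}\le2^{-8b}.$$
Thus, Lemma~\ref{hard} applies to $S'$, and \eqref{tb} gives $k\log\Gamma=\Omega(n\log U)$. For a binary formulation, $\Gamma=2$. For an integer formulation, we may assume that $k\le n\log U$, and then $\log\Gamma=\mathcal{O}(\log(s\log U))$. $\Box$

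\medskip
\noindent\textsc{Proof of Theorem \ref{main}(c).} Keep the same parameters. Here $U\le s$, so $b=\beta=\mathcal{O}(\log s)$. The variables of the BLP are a vector $y\in\{0,1\}^{n(p)}$, selectors $\sigma_1,\dots,\sigma_t$, the $qb$ bits of $w$, and the gates of a circuit that computes the bits of $\phi(w)$. With fast multiplication, $\mathcal{O}(b\log^2b)=o(n)$ gates suffice \citep{SS}. Since $n(p)\le n/2$ and $t\le n/4$, there are at most $n$ variables. We fix the remaining ones to zero.

The constraints are the gate constraints, $\sum_i\sigma_i=1$, and, for each block $i$, the entrywise inequalities
$$0\le(\Pi y)_i\le2^{6b}\sigma_i,\qquad0\le\phi(w)-(\Pi y)_i\le2^{6b}(1-\sigma_i),$$
where $\phi(w)$ is written linearly in its bits. There are $\mathcal{O}(n)$ constraints. The feasible set has 0/1 entries, and its image under $\Pi$ is $\mathbb{M}_{t,b}$. The lower bound in (b) used only this image and the bound $2^{6b}$ on the entries. $\Box$

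\subsection{Example}

The constants in Theorem~\ref{main}(b) are very poor. We now treat a classical BLP for which Lemma~\ref{tree} gives a moderate constant, against a smaller class of formulations. For a positive integer $p$, let $\Y$ consist of the vectors $(u_iu_j)_{0\le i\le j\le2p}$, where $u_0=1$ and $u_1,\dots,u_{2p}\in\{0,1\}$. Here $n=(p+1)(2p+1)$, and $\K$ is the cone over the correlation polytope. In the manufacturing application, the target would forecast the demand for single options and for pairs of options.

\begin{theorem}\label{corr}
Consider an exact formulation for this set, with size $s\le2^{n^{1/8}}$ and blocks of order at most two. If it is a binary formulation, then $k\ge(\frac1{32}-o(1))n\log n$. If it is an integer formulation, then $k=\Omega(n\log n/\log\log n)$.
\end{theorem}

The hypercontractive estimate in the proof comes from \citet{FawPoly} and \citet{SP}, who use it for formulations without discrete variables.

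\medskip
\noindent\textsc{Proof.} Restricting the formulation to $[0,n^{-1/2}]^n$ and $z_{00}=n^{-1/2}$ gives $n^{-1/2}\conv(\Y)$. The substitution $x_i=2u_i-1$ maps $\conv(\Y)$ affinely onto $\mathcal{C}:=\conv\{xx^T:x\in\{\pm1\}^{2p}\}$. Hence, we have a formulation of size $s+2n$ for
$$S:=\Big\{W\in\R^{p\times p}:\begin{pmatrix}I&W\\W^T&I\end{pmatrix}\in\mathcal{C}\Big\}.$$
Every $W\in S$ has operator norm $\|W\|\le1$. Conversely, $\|W\|\le\frac12$ implies $W\in S$, by Krivine's rounding argument. Indeed, let $W'_{ij}:=\sin(\pi W_{ij}/2)$. The operator norm is submultiplicative for entrywise products, so $\|W'\|\le\sinh(\pi/4)<1$. Take a Gaussian vector whose covariance has identity diagonal blocks and off-diagonal block $W'$. Its signs have cross-correlations $\frac2\pi\arcsin W'_{ij}=W_{ij}$.

Let $\rho:=p^{3/8}$. Let $\Sigma$ be a maximal subset of $\{W:\|W\|\le\frac12\}$ with pairwise Frobenius distances greater than $4\rho$. A standard Gaussian $p\times p$ matrix has expected operator norm at most $2\sqrt p$ and expected Frobenius norm at least $p/2$. Its direction therefore has expected operator norm at most $4/\sqrt p$. Thus, at least half of the Frobenius ball of radius $\sqrt p/16$ satisfies $\|W\|\le\frac12$. Comparing volumes gives $|\Sigma|\ge\frac12(p^{1/8}/64)^{p^2}$.

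We claim that every 1-simple set $T\subseteq\Sigma$ has $2^{\mathcal{O}(p^2)}$ elements. For $\xi,\zeta\in\{\pm1\}^p$, the function $1+\xi^TW\zeta/p$ takes values in $[0,2]$ on $S$. Lemma~\ref{fact} gives
$$3+\xi^TW\zeta/p=\langle A(W),B(\xi,\zeta)\rangle\qquad\text{for all }W\in T,$$
with order $r\le s+2n+1$ and blocks of order at most two. Let $\xi,\zeta$ be uniform. After a restriction and a congruence in each block, we may assume that $\E B=I$. Diagonalizing the blocks of $A(W)$ writes the left-hand side as $\sum_{l\le r}\alpha_l\psi_l(\xi,\zeta)$, where $\alpha_l\ge0$, $\psi_l\ge0$, and $\E\psi_l=1$. With $\hat\psi_l:=\E[\psi_l\,\xi\zeta^T]$, we obtain
$$\sum_l\alpha_l=3,\qquad W=p\sum_l\alpha_l\hat\psi_l.$$
Each $\psi_l$ is a linear combination of the entries of one block of $B$. Hence, each $\hat\psi_l$ lies in one of at most $r$ subspaces of dimension at most three, which do not depend on $W$.

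Let $h:=\ln(4rp^2)=\mathcal{O}(p^{1/4})$. If $\max\psi_l>e^h$, then $\alpha_l\le4e^{-h}$. Since $\|\hat\psi_l\|_F\le p$, these terms contribute Frobenius norm at most one to $W$. For the other terms, we use Bonami's inequality, $\|g\|_h\le(h-1)\|g\|_2$ for quadratic polynomials $g$ on the cube \citep{OD}. For every $X$ with $\|X\|_F=1$, H\"older's inequality gives
$$\E[\psi_l\,\xi^TX\zeta]\le\|\psi_l\|_{h/(h-1)}\,\|\xi^TX\zeta\|_h\le eh.$$
Thus, $\|\hat\psi_l\|_F\le eh$. A ball in dimension at most three lies in a cross-polytope with $\sqrt3$ times its radius. Consequently, every $W\in T$ is within distance one of the convex hull of a fixed set of at most $6r$ matrices, each of Frobenius norm at most $15hp$.

By independent sampling (Maurey's argument), each point of this hull is within $\rho$ of an average of $j:=\lceil(15hp/\rho)^2\rceil$ of these matrices. Each average is within $2\rho$ of at most one element of $\Sigma$. Therefore, $|T|\le(6r)^j=\exp(\mathcal{O}(h^3p^{5/4}))=2^{\mathcal{O}(p^2)}$, as claimed.

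Lemma~\ref{tree}, with $J=1$ and $\eta=1$, now gives $k\log\Gamma\ge\frac18p^2\log p-\mathcal{O}(p^2)$. Since $n\log n=(4+o(1))p^2\log p$, both statements follow. $\Box$

\section{Conclusions}

In this paper, we determined the worst-case tradeoff, up to constant factors and for $n^2\le s\le m^c$, between the size $s$ of a binary formulation of the cone distance problem and its number of binary variables. For $2^n$ points with $n$-bit coordinates, the quadratic number of discrete variables in $\mathscr{P}$ cannot be avoided. For 0/1 points and polynomial size, the right order is $n\log n$, which exceeds the $n$ binary variables of one Frank-Wolfe subproblem.

Two gaps remain. Our lower bounds for general integer variables are weaker than those for binary variables, by a factor $\log(s\log U)$ in Theorem~\ref{main} and a factor $\log\log n$ in Theorem~\ref{corr}. Also, when linear optimization over a BLP is NP-hard, we do not know whether an ordinary polynomial-size MILP can always use $o(n^2)$ binary variables. By the remark after Theorem~\ref{milp}, a negative answer would separate NP from P/poly.

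\end{document}
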